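\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\inte}{\mathrm{int}\,}

\begin{document}

\begin{center}
{\Large Random counterexamples to the Demyanov--Ryabova conjecture\\[1mm]
and cycle lengths in convex position}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Demyanov and Ryabova conjectured that repeated conversion of a finite family of polytopes ends in a cycle of length at most two. Roshchina found a family with a cycle of length four. We show that failure is typical in a standard random model. Fix $N\geq2$ and $m\geq1$, and take $\ell$ independent polytopes, each the convex hull of $k$ uniform points of the unit ball of $\R^N$. If $\ell$ is fixed and large enough in terms of $N$ and $m$, then the cycle length is divisible by $m$ with probability tending to one as $k\to\infty$. We also determine the cycle lengths of families whose vertices are in convex position. In the plane they are $1$ and the even numbers, while in dimension at least three every positive integer occurs.

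\section{Introduction}

By a \emph{polytope} we mean the convex hull of a nonempty finite subset of $\R^N$, and by a \emph{direction} a nonzero vector. A vertex of a polytope $\Omega$ is \emph{$d$-active} if it maximizes $\la\cdot,d\ra$ on $\Omega$. We write $E(\Omega,d)$ for the set of these vertices. The \emph{Demyanov converter} \cite{dem} sends a finite nonempty family $\Re$ of polytopes to the family
\[
\mathcal F(\Re)=\{\Omega(d):d\neq0\},\qquad\text{where}\quad
\Omega(d)=\mathrm{conv}\Big(\bigcup_{\Omega\in\Re}E(\Omega,d)\Big).
\]
Given $\Re_0$, put $\Re_{n+1}=\mathcal F(\Re_n)$. Every vertex that occurs in this sequence belongs to the finite set $E$ of vertices of members of $\Re_0$. Hence the sequence is eventually periodic. Its least eventual period $L(\Re_0)$ is called the \emph{cycle length}.

\begin{itemize}
\item \textbf{Conjecture} (Demyanov--Ryabova, \cite{demrya}). Every finite family $\Re_0$ of polytopes satisfies $L(\Re_0)\leq2$.
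\end{itemize}

The conjecture was supported by numerical experiments on some two hundred generic families, all of which ended in a $2$-cycle (see the account in \cite{dp}). Sang \cite{sang} proved it when $E$ is affinely independent. Daniilidis and Petitjean \cite{dp} proved it under two assumptions:
\begin{itemize}
\item[(H1)] $E$ is in convex position, that is, each of its points is a vertex of $\mathrm{conv}(E)$;
\item[(H2)] $\Re_0$ contains the convex hull of every $r$ points of $E$, where $r$ is the least number of vertices of a member of $\Re_0$.
\end{itemize}
Roshchina \cite{rosh} then disproved the conjecture with four polytopes in the plane for which $L=4$. Her example has five collinear vertices, so it is not in general position and does not satisfy (H1).

\smallskip

This leaves two questions. Does the conjecture hold for typical families, as the experiments suggest? And what does (H1) alone imply about the cycle length?

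\smallskip

For the first question, let $\Re(\ell,k)$ be a family of $\ell$ independent random polytopes, each the convex hull of $k$ independent uniform points of the Euclidean unit ball $\B\subset\R^N$.

\begin{thm}[Main result]\label{main}
Let $N\geq2$ and $m\geq1$. There exist integers $\ell_0,k_0$ and a constant $c\in(0,1)$, depending only on $N$ and $m$, such that for all $\ell\geq\ell_0$ and $k\geq k_0$,
\[
\mathbb P\big(m\text{ does not divide }L(\Re(\ell,k))\big)\leq
(e\sqrt k)^{\ell}\exp\Big(-c^{\ell}\,k^{\frac{N-1}{N+1}}\Big).
\]
\end{thm}

Taking $m=3$, we see that for each $N\geq2$ and each sufficiently large fixed $\ell$, the probability that $\Re(\ell,k)$ satisfies the conjecture tends to zero as $k\to\infty$. The second question has a complete answer.

\begin{thm}[Cycle lengths in convex position]\label{convex}
~
\begin{itemize}
\item[(i)] The cycle lengths of families in $\R^2$ satisfying (H1) are exactly $1$ and the positive even integers.
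\item[(ii)] For $N\geq3$, every positive integer is the cycle length of a family in $\R^N$ satisfying (H1).
\item[(iii)] For $N\geq2$ and $m\geq1$ there exist a family in $\R^N$ satisfying (H1) and $\delta>0$ with the following property. If the vertices of each polytope are moved independently by less than $\delta$, then the resulting family has cycle length divisible by $m$.
\end{itemize}
\end{thm}

\begin{rem}
(i) If $\ell\to\infty$ and $\ell=o(\log k)$, Theorem~\ref{main} shows that $L(\Re(\ell,k))\to\infty$ in probability. The theorem gives no information for $\ell<\ell_0$, or when $\ell$ is much larger than $\log k$.

(ii) By Theorem~\ref{convex}(iii), assumption (H2) in the theorem of \cite{dp} cannot be replaced by a general position assumption on $E$, in any dimension $N\geq2$. For $N=1$ the conjecture is true \cite{dp}.
\end{rem}

\textbf{Relation to exhausters.} The family $\Re_0$ is an \emph{upper exhauster} of the piecewise linear function $f(d)=\min_{\Omega\in\Re_0}\max_{y\in\Omega}\la y,d\ra$. One conversion gives a max--min representation of $f$, and a second one gives an upper exhauster again \cite{dem,demrya}. The conjecture was meant to ensure that this procedure reaches a stable representation of $f$. For the random functions of Theorem~\ref{main}, with high probability it never does.

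\smallskip

\textbf{Method of proof.} We build finite configurations, called clocks, on which the converter acts periodically however ties are broken. A few additional points then isolate a clock, for all time, from any set of vertices lying in a fixed cone below it. One approximate copy of this pattern near the boundary of $\B$ thus imposes a divisor on the cycle length of the whole family. We find such a copy by examining many disjoint small caps. This last device is standard for random polytopes, see \cite{reitzner,bfv}. The description of the converter through the orderings that directions induce on vertices goes back to \cite{sang,dp}.

\section{Preliminary results}\label{prelim}

\noindent\textbf{Notation.} From now on $N\geq2$.

\noindent $[X]$ is the convex hull of $X$, and $e_1,\dots,e_N$ is the standard basis.

\noindent $\Omega_{n+1}(d)$ is the member of $\Re_{n+1}$ produced from $\Re_n$ by the direction $d$.

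\noindent A point $a=(\bar a,a_N)\in\R^{N-1}\times\R$ is identified with the affine function $a(u)=\la\bar a,u\ra+a_N$ on $\R^{N-1}$.

\begin{defi}\label{defclock}
~
\begin{itemize}
\item \textbf{(frame)} A \emph{frame} is a finite set $T\subset\R^N$, split into two nonempty parts $S$ and $I$, such that:
\begin{itemize}
\item[(T1)] for each $a\in T$ there is $u$ with $a(u)>b(u)$ for all $b\in T\setminus\{a\}$;
\item[(T2)] the points $\bar s$, $s\in S$, are distinct, and they are the vertices of a polytope whose interior contains $\bar a$ for every $a\in I$.
\end{itemize}
\item \textbf{(profile)} The \emph{profile} of a family $\mathcal A$ of subsets of $I$ is the collection $U=(U_a)_{a\in I}$, where
\[
U_a=\bigcup_{A\in\mathcal A,\ a\in A}\{u: a(u)\geq b(u)\text{ for all }b\in A\cup S\}.
\]
\item \textbf{(reading)} Let $U=(U_a)_{a\in I}$ be any collection of subsets of $\R^{N-1}$. A set $B$ is a \emph{reading} of $U$ at $u$ if
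\[
\{a\in I:u\in\inte U_a\}\subset B\subset\{a\in I:u\in U_a\}.
\]
A family \emph{follows} $U$ if it consists of readings of $U$ and contains a reading at every $u$.
\item \textbf{(clock)} A \emph{$q$-clock} is a frame with $q$ distinct collections $U^j$, $j\in\Z/q\Z$, such that every family that follows $U^j$ has profile $U^{j+1}$.
\end{itemize}
\end{defi}

In a clock each $U^j$ is a profile, namely that of the family of all readings of $U^{j-1}$.

\begin{lem}\label{basic}
Let $T$ be a frame, let $U$ be the profile of $\mathcal A$, and let $a\in I$.
\begin{itemize}
\item[(i)] If $\la a,d\ra\geq\max\la S,d\ra$, then $d_N>0$ and $\bar d/d_N$ lies in a bounded set depending only on the frame. In particular $U_a$ is bounded, and $\emptyset$ is a reading of $U$.
\item[(ii)] If $u\in\inte U_a$, then for some $A\in\mathcal A$ the point $a$ is the only maximizer of $b(u)$ over $b\in A\cup S$.
\end{itemize}
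\end{lem}

\noindent\textbf{Proof.} By (T2), some convex combination of $S$ has the same projection as $a$. By (T1), it lies strictly below $a$. Hence $d_N\geq0$ in (i). Moreover, (T2) gives $\max_s\la\bar s-\bar a,\bar d\ra\geq\mu\|\bar d\|$ for a fixed $\mu>0$, and the rest of (i) follows. In (ii), $u$ is a convex combination, with positive weights, of a point of $U_a$ and of the point given by (T1). This makes the inequalities strict.\hfill$\square$

\bigskip

We shall place clocks near $e_N$, above the set $\Delta$ defined below. Put
\[
\Delta=\{\pm e_1,\dots,\pm e_{N-1}\},\quad
K=\{d:\|\bar d\|_\infty<2d_N\},\quad
Q=\{y:y_N\leq-3-2\|\bar y\|_1\}.
\]
Note that $\max\la\Delta,d\ra=-\min\la\Delta,d\ra=\|\bar d\|_\infty$.

\begin{lem}[Standard position]\label{standard}
If $\R^N$ contains a $q$-clock, then it contains one with the following properties.
\begin{itemize}
\item[(a)] $\|a-e_N\|_1<1/2$ for $a\in T$, and each point of $T\cup\Delta$ is the only maximizer on $T\cup\Delta$ of some direction in $K$.
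\item[(b)] If $a\in T$ and $\la a,d\ra\geq\max\la\Delta,d\ra$, then $d\in K$.
\item[(c)] If $a\in I$ and $\la a,d\ra\geq\max\la S,d\ra$, then $d\in K$ and $\min\la T,d\ra>\max\la\Delta,d\ra$.
\item[(d)] For $p\in\Delta$ there is $d_p\in K$ with $\min\la T,d_p\ra>\la p,d_p\ra>\max\la\Delta\setminus\{p\},d_p\ra$.
\item[(e)] For $s\in S$ and $\lambda\in\{-1,0,1\}$ there is $d=d_s^\lambda$ with $\|\bar d\|_\infty=1$ and
\[
\la s,d\ra>\lambda>\max\la T\setminus\{s\},d\ra .
\]
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} Replace each $a\in T$ by $a^\eta=(\eta\bar a,1+\eta^2a_N)$, with $\eta>0$ small. Since $a^\eta(\eta u)=1+\eta^2a(u)$, we obtain a clock with collections $\eta U^j$. Its points tend to $e_N$ as $\eta\to0$, which gives (b). For (a), use the directions $(\frac32\bar p,1)$ with $p\in\Delta$, and $(\eta u,1)$ with $u$ as in (T1). By Lemma~\ref{basic}(i), the directions in (c) are positive multiples of $(\eta u,1)$ with $u$ bounded, so (c) holds. For (d), take $d_p=(\frac12\bar p,1)$.

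For (e), use (T2) to choose $w$ and $\kappa$ with $\|w\|_\infty=1$ and $\la\bar s,w\ra>\kappa>\la\bar a,w\ra$ for all $a\in T\setminus\{s\}$. The direction $d=(w,\lambda-\eta\kappa)$ satisfies $\la a^\eta,d\ra=\lambda+\eta(\la\bar a,w\ra-\kappa)+O(\eta^2)$ for all $a\in T$, as required.\hfill$\square$

\begin{prop}[Exact cycles]\label{exact}
If $\R^N$ contains a $q$-clock, then some family in $\R^N$ satisfying (H1) has cycle length $q$.
\end{prop}

\noindent\textbf{Proof.} Take the clock in standard position, and let $\mathcal A$ have profile $U^0$. By (a), the set $T\cup\{0\}$ is in convex position. Let $\Re_0$ consist of $\{0\}$, the segments $[0,s]$ for $s\in S$, and the polytopes $[\{0\}\cup S\cup A]$ for $A\in\mathcal A$. The following statements hold for $n=0$:
\begin{itemize}
\item every member of $\Re_n$ contains $0$, and $\Re_n$ contains $\{0\}$ and all the segments $[0,s]$;
\item every member that meets $I$ contains $S$;
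\item the family $\{\Omega\cap I:\Omega\in\Re_n\}$ has profile $U^n$.
\end{itemize}
If they hold for $n$, then the vertex set of $\Omega_{n+1}(d)$ is
\[
\{0\}\cup\{s\in S:\la s,d\ra\geq0\}\cup\{a\in I:d_N>0,\ \bar d/d_N\in U^n_a\}.
\]
The directions $-e_N$ and $d_s^0$ give the first statement for $n+1$, and (c) gives the second. The sets $\Omega_{n+1}(d)\cap I$ form a family that follows $U^n$, which gives the third. Thus $\Re_{n+1}$ is determined by $U^n$ and determines $U^{n+1}$. Hence $L(\Re_0)=q$.\hfill$\square$

\bigskip

The next result is the key to Theorem~\ref{main}. Fix a $q$-clock in standard position and a family $\mathcal A$ with profile $U^0$. Let $\mathcal X$ consist of the sets
\begin{equation}\label{pattern}
\Delta,\qquad\Delta\cup\{s\}\quad(s\in S),\qquad\Delta\cup S\cup A\quad(A\in\mathcal A).
\end{equation}
Given $\delta>0$, we say that a point $y$ has \emph{type} $a\in T\cup\Delta$ if $\|y-a\|<\delta$.

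\begin{prop}[Isolation of a clock]\label{stable}
The following holds for all sufficiently small $\delta>0$. Let $X_1,\dots,X_\ell$ be finite sets, each point of which has a type or lies in $Q$. Assume that the set of types occurring in each $X_i$ belongs to $\mathcal X$, and that every member of $\mathcal X$ arises in this way. Then $q$ divides the cycle length of $\Re_0=\{[X_1],\dots,[X_\ell]\}$.
\end{prop}

\noindent\textbf{Proof.} \textit{Step 1: Choice of $\delta$.} For $d\in K$ we have $\la\cdot,d\ra\leq-3d_N$ on $Q$, and $\la\cdot,d\ra>-2d_N$ on $T\cup\Delta$. Take $\delta$ so small that no point has two types, and that every $d\in K$ is strictly larger at points having a type than on $Q$.

Say that a direction $d$ \emph{refines} a direction $d^*$ if both of the following hold:
\begin{itemize}
\item whenever $a,b\in T\cup\Delta$ and $\la a,d^*\ra>\la b,d^*\ra$, we have $\la y,d\ra>\la y',d\ra$ for all $y$ of type $a$ and all $y'$ of type $b$;
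\item if $d^*\in K$, then $d\in K$.
\end{itemize}
For fixed $d^*$ and small $\delta$, all directions near $d^*$ refine it. By compactness of the unit sphere, we can choose $\delta$ so that \emph{every $d$ refines some $d^*$}. The definition involves $d^*$ only through the ordering it induces on $T\cup\Delta$ and its membership in $K$. There are finitely many possibilities for these, so we can also assume that \emph{every $d^*$ is refined by some $d$}.

Let $\tp(\Omega)$ be the set of types of the vertices of $\Omega$. By (a), taking the convex hull of a subset of $\bigcup_iX_i$ loses no type. So $\tp(\Omega_{n+1}(d))$ is the set of types of the $d$-active vertices of members of $\Re_n$. We use the following two facts throughout, for $d$ refining $d^*$. If a $d$-active vertex of $\Omega$ has a type, then this type maximizes $d^*$ on $\tp(\Omega)$. If $d^*\in K$ and $\tp(\Omega)\neq\emptyset$, then every $d$-active vertex of $\Omega$ has a type.

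\smallskip

\textit{Step 2: The induction hypothesis.} We claim that the members of $\Re_n$ have the following properties.
\begin{itemize}
\item[(1)] For each $s\in S$, some $\Omega$ satisfies $\tp(\Omega)\cap T=\{s\}$.
\item[(2)] If $\tp(\Omega)$ meets $I$, then it contains $S$.
\item[(3)] The family of the sets $\tp(\Omega)\cap I$ has profile $U^n$.
\item[(4)] If $n$ is even: $\Delta\subset\tp(\Omega)$ for every $\Omega$, with equality for some $\Omega$.
\item[(5)] If $n$ is odd: for each $p\in\Delta$, some member has only vertices of type $p$, and some member $\Omega^p$ satisfies $S\subset\tp(\Omega^p)$ and $\tp(\Omega^p)\cap\Delta=\{p\}$. Moreover, if $\tp(\Omega)$ meets $T$, then it meets $\Delta$ and $\Omega$ has no vertex in $Q$.
\end{itemize}
They hold for $n=0$. Assume them for $n$. Below, to \emph{use} $d^*$ means to consider $\Omega_{n+1}(d)$ for some $d$ refining $d^*$.

\smallskip

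\textit{Step 3: Properties (1), (4) and (5).} Let $n$ be even. Using the direction that (a) provides for $p\in\Delta$, we get a polytope with only vertices of type $p$. Using $d_p$, we get $\Omega^p$, by (1) and (4). Using $d_s^1$, which lies in $K$ by (b), we get the type $s$ by (1), and no other type in $T$ by (4). Finally, suppose that $\tp(\Omega_{n+1}(d))$ meets $T$, and let $d$ refine $d^*$. Then $d^*\in K$ by (4) and (b). So $\Omega_{n+1}(d)$ has no vertex in $Q$, and a member with $\tp(\Omega)=\Delta$ contributes a type in $\Delta$. This proves (1) and (5) for $n+1$.

Let $n$ be odd. A member with only vertices of type $p$ contributes this type for every direction. Using $-e_N$, we get no type in $T$, by the last part of (5). This proves (4) for $n+1$. Now use $d_s^{-1}$. In this direction all of $T\setminus\{s\}$ lies strictly below all of $\Delta$, so none of these types is obtained. Choose $p\in\Delta$ with $\la p,d_s^{-1}\ra=-1$. Since $\Omega^p$ has no vertex in $Q$, it contributes the type $s$. This proves (1) for $n+1$.

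\smallskip

\textit{Step 4: Properties (2) and (3).} Let $d$ refine $d^*$, and put $B=\tp(\Omega_{n+1}(d))\cap I$. Suppose that $a\in B$. By (2), there is $\Omega\in\Re_n$ such that $a$ maximizes $d^*$ on $(\tp(\Omega)\cap I)\cup S$. By (c), $d^*$ lies in $K$ and places $T$ strictly above $\Delta$. So (1) gives $S\subset\tp(\Omega_{n+1}(d))$, which proves (2) for $n+1$. We also see that $d^*$ is a positive multiple of $(u,1)$ with $u\in U_a^n$.

Conversely, if $d^*$ is a positive multiple of $(u,1)$ with $u\in\inte U^n_a$, then $a\in B$ by Lemma~\ref{basic}(ii) and (c). Thus $B$ is a reading of $U^n$ at $\bar d^*/d^*_N$ when $d^*_N>0$, and $B=\emptyset$ otherwise. By Step 1, the family of all these sets $B$ follows $U^n$. This proves (3) for $n+1$.

\smallskip

By (3), the equality $\Re_n=\Re_{n+L}$ implies $U^n=U^{n+L}$, so $q$ divides $L$.\hfill$\square$

\section{Proof of the main results (Theorems~\ref{main} and \ref{convex})}

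We construct clocks in Subsections~\ref{ss-plane} and \ref{ss-space}, exclude odd planar cycles in Subsection~\ref{ss-odd}, and conclude in Subsection~\ref{ss-end}. Auxiliary notation is local to each subsection.

\subsection{Clocks in the plane.}\label{ss-plane}

Fix $m\geq2$. We construct a $2m$-clock that is symmetric about the vertical axis. Write points as $a=(\xi_a,-h_a)$, and let $a'$ be the mirror image of $a$. The right half of the frame will consist, in order of increasing abscissa, of
\[
z,\ w_0,\ \dots,\ w_{m-1}=r_{2M+1},\ r_{2M},\ \dots,\ r_1 .
\]
We put $W=w_{m-1}$ and $S=\{r_1,r_1'\}$. The points $r_k$ will form a background of period two. Against it, $z$ and $z'$ count down through $m$ states and then reset each other.

For $a,b$ in the right half, set
\[
t(a,b)=\frac{h_b-h_a}{\xi_b-\xi_a},\qquad c(a,b)=\frac{h_b-h_a}{\xi_b+\xi_a}.
\]
The affine function $a$ agrees with $b$ at $u=t(a,b)$, and with $b'$ at $u=-c(a,b)$. For $2\leq k\leq2M+1$, set
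\[
t_k=t(r_k,r_{k-1}),\quad g_k=c(r_k,r_{k-1}),\quad
\tau_k=t(r_k,r_{2\lfloor k/2\rfloor-1}),\quad\gamma_k=c(r_k,r_{\lfloor k/2\rfloor}).
\]
For $k=1$, all four numbers are $+\infty$. For $v\in\R$, let $\rho(v)=r_k$, where $k$ is the largest index with $g_k>v$. Finally, for $0\leq j\leq m-1$ and $0\leq i\leq m-2$, set
\[
V_j=t\big(z,\rho(c(z,w_j))\big),\quad Y=c\big(z,\rho(t(z,W))\big),\quad
Y_i=c\big(w_i,\rho(t(w_i,w_{i+1}))\big).
\]

\begin{lem}\label{ladder}
One can choose $M$ and the points so that the following hold.
\begin{itemize}
\item[(P1)] The slopes $t$ between consecutive points of the right half are positive and strictly increase from left to right.
\item[(P2)] $g_{2M+1}<\dots<g_2$, and for $1\leq j\leq M$,
\[
\max\{t_{2j+1},g_{j+1}\}<\gamma_{2j+1}<\tau_{2j+1}<t_{2j}<g_j .
\]
\item[(P3)] We have
\begin{align*}
c(w_0,W)<g_{2M+1}&<c(z,w_0)<\dots<c(z,w_{m-1})\\
&<t(z,W)<t(w_0,w_1)<\dots<t(w_{m-2},w_{m-1}),
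\end{align*}
and none of the last $2m$ numbers equals any $g_k$.
\item[(P4)] $t(w_{m-2},W)<V_0<Y<V_1<Y_0<V_2<Y_1<\dots<V_{m-1}<Y_{m-2}<t_{2M+1}$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} \textit{Step 1: The points $z$ and $w_i$.} Place them on the curve $h=4\ep(\xi-\frac12)^2$, with $\xi_z=\frac12$, $\xi_W=1$, and all $\xi_{w_i}$ close to $1$. The numbers in (P3) other than $g_{2M+1}$ are then in the required order. Write them as $\ep v_0<\dots<\ep v_{2m}$. The $v_i$ lie in $(0,4)$ and do not depend on $\ep$.

\smallskip

\textit{Step 2: The points $r_{2M},\dots,r_{M+1}$.} Choose numbers $V_j^\circ,Y^\circ,Y_i^\circ\in(1,2)$ ordered as in (P4). The list
\[
\tfrac12V_0^\circ,\ \dots,\ \tfrac12V_{m-1}^\circ,\ \tfrac32Y^\circ,\ (1+\xi_{w_0})Y_0^\circ,\ \dots,\ (1+\xi_{w_{m-2}})Y_{m-2}^\circ
\]
is increasing. Call its terms $H_1,\dots,H_{2m}$. Starting from $W$, add points on the line $\xi=1$ by steps that increase $h$ by $2g$, where the successive values of $g$ strictly increase. In stage $i=1,\dots,2m$, take $g\in(\ep v_{i-1},\ep v_i)$ until $h$ first exceeds $H_i$. Then make one last step, with $g\in(\ep v_{2m},4\ep)$. Let $M$ be the number of steps, and call the new points $r_{2M},\dots,r_{M+1}$. The values of $g$ used are $g_{2M+1}<\dots<g_{M+2}$.

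For small $\ep$ no stage is empty. The point $\rho(\ep v_i)$ is the last point of stage $i$, and its value of $h$ is within $8\ep$ of $H_i$. Hence $V_j,Y,Y_i$ differ from $V_j^\circ,Y^\circ,Y_i^\circ$ by $O(\ep)$. Fix $\ep$ so that (P3) holds, together with all of (P4) except its last inequality.

Now keep the values of $h$, and shift the new points to the right so that $t_k=4^{2M+1-k}\Lambda$ for $M+2\leq k\leq2M+1$. The shifts tend to zero as $\Lambda\to\infty$. For large $\Lambda$, the points placed so far satisfy (P1), (P3) and (P4), the $g_k$ keep their order, and
\begin{equation}\label{start}
g_{M+2}<\Lambda/3,\qquad c(W,r_{M+1})<\Lambda/3 .
\end{equation}

\textit{Step 3: The points $r_M,\dots,r_1$.} We add them in this order, keeping $t_k>3t_{k+1}$. To place $r_j$, choose $\gamma>t_{2j+1}$. If $j\geq2$, then $\tau_{2j+1}$ is already defined and exceeds $t_{2j+1}$, and we also require $\gamma<\tau_{2j+1}$. Provisionally, give $r_j$ the abscissa of $r_{j+1}$, and choose $h_{r_j}$ so that $\gamma_{2j+1}=\gamma$. Then
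\[
g_{j+1}=\frac{\xi_{r_{j+1}}+\xi_{r_{2j+1}}}{2\xi_{r_{j+1}}}\,\big(\gamma-c(r_{2j+1},r_{j+1})\big),
\]
and the fraction lies in $(\frac12,1)$. We have $0<c(r_{2j+1},r_{j+1})<t_{2j+1}/3$. For $j=M$ this is \eqref{start}, and for $j<M$ it follows from $c(r_{2j+1},r_{j+1})<\gamma_{2j+3}<t_{2j+2}$. Therefore
\[
t_{2j+1}/3<g_{j+1}<\gamma_{2j+1}.
\]
This gives $g_{M+1}>g_{M+2}$ when $j=M$, and $g_{j+1}>t_{2j+2}$ when $j<M$. Move $r_j$ to the right by so little that these strict inequalities persist and $t_{j+1}>3t_{j+2}$.

At the end, $\gamma_3<\tau_3$ holds because $c(r_3,r_1)<t(r_3,r_1)$, and $\tau_{2j+1}<t_{2j}$ holds by (P1). This proves the displayed inequalities in (P2). They include $g_{j+1}<g_j$ for $j\leq M$.\hfill$\square$

\begin{prop}\label{planeclock}
For every $m\geq2$, the plane contains a $2m$-clock.
\end{prop}

\noindent\textbf{Proof.} By (P1), the points of Lemma~\ref{ladder} and their mirror images form a frame. For $0\leq j\leq m-1$, put $j^*=j$ if $j\leq m-2$, and $j^*=0$ if $j=m-1$. Define collections $\Psi^j$ and $\Phi^j$ by the rule $U_{a'}=-U_a$ and the following table of intervals $U_a$.
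\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
a&\Psi^j&\Phi^j\\ \hline
z&[-c(z,w_j),\ t(z,W)]&[-Y,\ V_j]\\
w_i\quad(i<j^*)&[c(z,w_i),\ t(w_i,w_{i+1})]&[-Y_i,\ t(w_i,w_{j^*})]\\
w_i\quad(j^*\leq i\leq m-2)&[-c(w_i,W),\ t(w_i,w_{i+1})]&[-Y_i,\ t(w_i,W)]\\
r_k\quad(k\geq2)&[-g_k,\ \tau_k]&[-\gamma_k,\ t_k]
\end{array}
\]
These $2m$ collections are distinct. We show that they succeed each other in the order
\[
\Psi^j\longrightarrow\Phi^j\longrightarrow\Psi^{j-1}\qquad(j\in\Z/m\Z).
\]

Put $U_s=\R$ for $s\in S$, and order $T$ by abscissa. Say that $b$ \emph{stops} $a$ if the intervals of the points strictly between $a$ and $b$ do not cover $U_a$, whereas their interiors together with $\inte U_b$ do cover it. Suppose this holds, and consider a family that follows $U$. For each of its members $B$ containing $a$, the neighbour of $a$ in $B\cup S$ on the side of $b$ is no farther than $b$. For some $B$ this neighbour is $b$: take a reading at a point of $\inte U_a$ outside the intermediate intervals.

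By (P1), the set where $a$ is maximal in $B\cup S$ is the interval between the points where $a$ agrees with its two neighbours, and it grows as the neighbours recede. Consequently, for $a,b_1,b_2$ in the right half,
\begin{equation}\label{rule}
\begin{gathered}
\text{if $b_1'$ stops $a$ on the left and $b_2$ stops $a$ on the right,}\\
\text{then the new interval of $a$ is $[-c(a,b_1),\,t(a,b_2)]$.}
\end{gathered}
\end{equation}
By symmetry it suffices to treat the right half. Call $z,w_0,\dots,w_{m-2}$ and their mirror images \emph{central}. By (P3) and (P4), their intervals always lie in $(-t_{2M+1},t_{2M+1})$.

\smallskip

\textit{From $\Psi^j$ to $\Phi^j$.} By (P2) we have $g_{i+1}<\tau_{2i+1}<\tau_{2i}<g_i$, and both $g_k$ and $\tau_k$ strictly increase as $k$ decreases. Also $g_k<t_k\leq\tau_k$ for $k\geq2$. Thus $r_{k-1}$ stops $r_k$. Going left from $r_k$, the first interval containing $\tau_k$ is that of $r'_{\lfloor k/2\rfloor}$, and its interior contains $U_{r_k}$. So $r'_{\lfloor k/2\rfloor}$ stops $r_k$.

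Let $a$ be a central point of the right half, and let $v$ be the right endpoint of $U_a$. By (P3), $v$ exceeds the right endpoints of the intervals of all central points to the left of $a$. Hence $\rho(v)'$ stops $a$.

The left endpoints of the $U_{w_i}$, $i\leq m-2$, are at least $-c(w_0,W)$, which exceeds $-g_{2M+1}$. Hence $\rho(c(z,w_j))$ stops $z$. These left endpoints are positive and increasing for $i<j^*$, and negative and increasing for $i\geq j^*$. The right endpoints increase with $i$. Hence $w_{j^*}$ stops $w_i$ for $i<j^*$, and $W$ stops the other $w_i$. By \eqref{rule}, the new profile is $\Phi^j$.

\smallskip

\textit{From $\Phi^j$ to $\Psi^{j-1}$.} Now every interval has $0$ in its interior, so it suffices to compare endpoints. By (P2),
\[
t_{2i+1}<\gamma_{2i+1}<t_{2i}<\min\{t_{2i-1},\gamma_{2i-1}\},
\]
and $\gamma_{2i}<\gamma_{2i+1}$ by the definition of $c$. So $r_{2i-1}$ stops both $r_{2i}$ and $r_{2i+1}$. Going left from $r_{2i}$, the endpoint $t_{2i}$ is first covered by $r'_{2i-1}$, which also covers the other endpoint. Going left from $r_{2i+1}$, the endpoint $t_{2i+1}$ is covered by $r'_{2i+1}$, and $-\gamma_{2i+1}$ is first covered by $r'_{2i}$. In both cases $r'_{k-1}$ stops $r_k$.

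The right endpoints of the $U_{w_i}$, $i\leq m-2$, increase with $i$ and are smaller than $V_0$. So $W$ stops $z$, and $w_{i+1}$ stops $w_i$.

It remains to go left from the central points. The first point to the left of $z$ is $z'$, with interval $[-V_j,Y]$. If $j\geq1$, this interval covers $-Y$ but not $V_j$. By (P4), $V_j$ is first covered by $w'_{j-1}$, which therefore stops $z$. If $j=0$, the interval covers $V_0$ but not $-Y$. Then $-Y$ is first covered by $W'=w'_{m-1}$, which stops $z$.

Going left from $w_i$, the right endpoint is covered by $z$. The endpoint $-Y_i$ is first covered by $z'$ if $V_j>Y_i$, and by $W'$ otherwise. By (P4), the first case occurs exactly when $i\leq j-2$, that is, when $i<(j-1)^*$, with $j-1$ taken modulo $m$. By \eqref{rule}, the new profile is $\Psi^{j-1}$.\hfill$\square$

\subsection{Clocks in dimension at least three.}\label{ss-space}

In this subsection $q$ is an odd integer $\geq3$ or a multiple of $4$ that is $\geq8$. Then $\nu=\lfloor(q-1)/2\rfloor$ is coprime to $q$. Indices are taken modulo $q$.

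\begin{lem}\label{polygon}
There exist a convex polygon $\Pi\subset\R^2$ with $q$ consecutive vertices $v_j$, numbers $c_j>0$, and affine functions $f_j$ such that $f_j(v_j)=0$, $f_j<0$ on $\Pi\setminus\{v_j\}$, and
\begin{equation}\label{gates}
f_j(v_{j+\nu})<-c_{j+\nu},\qquad f_j(v_i)>-c_i\quad(i\neq j+\nu).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} Let $A_j(i)$ be the area of the triangle $v_{j-1}v_jv_i$. It suffices to arrange that, for each $j$, the ratio $A_j(i)/c_i$ is maximal only at $i=j+\nu$. Indeed, a suitable negative multiple of the distance to the line $v_{j-1}v_j$, which is affine on $\Pi$, then satisfies \eqref{gates}. Subtracting a small multiple of the distance to the line $v_jv_{j+1}$ gives $f_j$.

For odd $q$, take a regular polygon and $c_i=1$. For even $q$, this choice gives exactly two maxima, at $j+\nu$ and $j+\nu+1$, and we must break the ties. For a nearby polygon put
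\[
\mu_j=\frac{A_j(j+\nu)}{A_j(j+\nu+1)},\qquad\mu=\prod_j\mu_j .
\]
The triangles in the numerator of $\mu$ have cyclic index gaps $(1,\nu,\nu+1)$, and those in the denominator have gaps $(1,\nu+1,\nu)$. Since $\nu\geq3$, no triangle occurs in both. Signed areas of distinct triples are non-proportional irreducible polynomials in the coordinates of the vertices. So $\mu\neq1$ for polygons arbitrarily close to the regular one. Reflecting the polygon and reversing its numbering replaces $\mu$ by $1/\mu$, so we may assume $\mu>1$.

Define $c_0=1$ and $c_{j+\nu}/c_{j+\nu+1}=\mu_j\mu^{-1/q}$. This is consistent because these ratios have product $1$. Each tie is now broken in favour of $j+\nu$. All $c_i$ are close to $1$, so no other index can give the maximum.\hfill$\square$

\begin{prop}\label{spaceclock}
For $N\geq3$ and $q$ as above, $\R^N$ contains a $q$-clock.
\end{prop}

\noindent\textbf{Proof.} Let $D=\Pi\times[-1,1]^{N-3}\subset\R^{N-1}$. Regard $f_j$ as a function of the first two coordinates, and identify $v_j$ with $(v_j,0)$. For a facet $F$ of $D$, let $\phi_F$ be the signed distance to its hyperplane, negative inside $D$. We describe the frame by affine functions:
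\begin{gather*}
I=\{x\}\cup G,\qquad x\equiv0,\qquad G=\{\ep\phi_F\}_F\cup\{y_j\}_j,\qquad y_j=f_j+\ep,\\
S=\{\Lambda\phi_F-C_0\}_F\cup\{\Lambda f_j/\|\nabla f_j\|-c_j\}_j .
\end{gather*}
First choose $\ep>0$ so small that the $y_j$ satisfy \eqref{gates}, that $\ep\phi_F>-\min_ic_i$ on $D$, and that $y_j$ is negative at each $v_i$ with $i\neq j$ and at the centroids of $D$ and of its facets. Next choose $C_0>0$ so that all functions in $G$ exceed $-C_0$ on $D$. Finally take $\Lambda$ large. Put $\sigma=\max_{s\in S}s$, and note that $\sigma<0$ on $D$.

The gradients of the members of $S$ are distinct points of the sphere of radius $\Lambda$. They include $\Lambda$ times each outer unit normal of $D$. This gives (T2), and also (T1) for the members of $S$. Condition (T1) holds for $x$ at the centroid of $D$, for $y_j$ at $v_j$, and for $\ep\phi_F$ just outside $D$, near the centroid of $F$.

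Let $D_j=\{u\in D:y_i(u)\leq0\text{ for all }i\neq j\}$. This is $D$ with all corners of $\Pi$ cut off except the $j$th. These convex sets are distinct and have nonempty interior. Consider the collection
\begin{equation}\label{spaceprofile}
U_x=D_j,\qquad U_a=\{u:a(u)\geq\sigma(u)\}\quad(a\in G).
\end{equation}
For large $\Lambda$ it has the following three properties.

\smallskip

(i) \emph{If $a\in G\setminus\{y_{j-\nu}\}$, then $a>\sigma$ on $D_j$.} The functions $\Lambda\phi_F-C_0$ are at most $-C_0$ on $D$. For $i\neq j$ we have $f_i\leq-\ep$ on $D_j$, so the corresponding member of $S$ tends uniformly to $-\infty$ there. Finally, $a>-c_j$ on the compact set where $f_j$ vanishes in $D$, hence on a neighbourhood of this set. On the rest of $D$, the function $\Lambda f_j$ tends uniformly to $-\infty$.

(ii) \emph{Some point of $\inte D_j$ satisfies $y_{j-\nu}<\sigma$.} Indeed, $v_j\in D_j$ and $y_{j-\nu}(v_j)<-c_j\leq\sigma(v_j)$.

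(iii) \emph{For each $a\in G$, some point satisfies $a>\sigma>b$ for all $b\in G\setminus\{a\}$.} Let $u_a$ be the centroid of $F$ if $a=\ep\phi_F$, and let $u_a=v_i$ if $a=y_i$. On a ball around $u_a$ that does not depend on $\Lambda$, the function $a$ exceeds all other members of $G$. We have $\sigma(u_a)<0\leq a(u_a)$. At a fixed point of the ball outside $D$, we have $\sigma>a$ for large $\Lambda$. Move from $u_a$ towards that point, and stop just before $\sigma$ first equals $a$.

\smallskip

Take a family that follows \eqref{spaceprofile}. By (i), each member containing $x$ contains $G\setminus\{y_{j-\nu}\}$. By (ii), one such member omits $y_{j-\nu}$. So the new set $U_x$ is $D_{j-\nu}$. The point in (iii) lies outside $D_j$ by (i), so the only reading there is $\{a\}$. Hence $U_a$ is unchanged for $a\in G$. The new profile is therefore \eqref{spaceprofile} with $j-\nu$ in place of $j$. Since $\nu$ is coprime to $q$, we have a $q$-clock.\hfill$\square$

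\subsection{Odd cycles in the plane.}\label{ss-odd}

\begin{prop}\label{noodd}
If a family $\Re_0$ in $\R^2$ satisfies (H1) and $L=L(\Re_0)$ is odd, then $L=1$.
\end{prop}

\noindent\textbf{Proof.} Let $R=\mathrm{card}(E)$. If $R\leq2$, then $E$ is affinely independent and $L\leq2$ by \cite{sang}. Assume $R\geq3$. By (H1), each point of $E$ is exposed, so it is a vertex of some member of every $\Re_n$. Label $E$ counterclockwise by the integers, with $x$ and $x+R$ denoting the same point.

The \emph{successor} of a vertex $x$ of $\Omega$ is the least $y>x$ that is a vertex of $\Omega$, and the \emph{predecessor} is defined symmetrically. Let $s_n(x)$ be the largest successor and $p_n(x)$ the least predecessor of $x$ among the members of $\Re_n$. Define the nondecreasing functions
\[
G_n^+(x)=\max_{z\leq x}s_n(z),\qquad G_n^-(x)=\min_{z\geq x}p_n(z).
\]
For $y>x$, we have $G_n^+(x)>y$ exactly when some member of $\Re_n$ has no vertex in $(x,y]$. A symmetric statement holds for $G_n^-$.

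\smallskip

\textit{Step 1: $G^\pm_{n+2}=G^\pm_n$.} Let $X$ be a nonempty proper arc of consecutive points of $E$. Then $X$ contains all vertices of some member of $\Re_{n+1}$ if and only if $X$ meets every member of $\Re_n$. One implication holds because $\Omega_{n+1}(d)$ shares a vertex with every member of $\Re_n$. For the other, take $d$ placing $X$ strictly above $E\setminus X$. Applying this to $X$ and to $E\setminus X$, we see that the arcs containing all vertices of some member are the same for $\Re_n$ and $\Re_{n+2}$. This proves the claim.

\smallskip

\textit{Step 2: A formula for one conversion.} For $x<y<x+R$, let $\theta(x,y)$ be the argument of the normal pointing to the right of the oriented chord from $x$ to $y$. Choose these arguments so that $\theta$ strictly increases in each variable and $\theta(y,x+R)=\theta(x,y)+\pi$. To allow singletons, choose $\theta(x,x+R)$ strictly between $\theta(x,x+R-1)$ and $\theta(x+1,x+R)$, so that it increases by $2\pi$ when $x$ increases by $R$. Put
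\[
J^n_x=[\alpha^n_x,\beta^n_x]=[\theta(p_n(x),x),\ \theta(x,s_n(x))].
\]
Then $x$ is a vertex of $\Omega_{n+1}(d)$ exactly when $\arg d\in J^n_x+2\pi\Z$.

Consecutive intervals meet, so $J=J^n_{x+1}\cup\dots\cup J^n_y$ is an interval meeting $J^n_x$. We have $s_{n+1}(x)\leq y$ exactly when $J^n_x\subset J+2\pi\Z$. The latter set is $\R$ exactly when $y\geq G^+_{n+1}(x)$. Otherwise $J$ is one of its components, and the inclusion means $J^n_x\subset J$. Thus, arguing in the same way on the other side,
\begin{equation}\label{update}
\begin{aligned}
s_{n+1}(x)&=\min\big\{G^+_{n+1}(x),\ \inf\{y>x:J^n_x\subset J^n_{x+1}\cup\dots\cup J^n_y\}\big\},\\
p_{n+1}(x)&=\max\big\{G^-_{n+1}(x),\ \sup\{y<x:J^n_x\subset J^n_{y}\cup\dots\cup J^n_{x-1}\}\big\}.
\end{aligned}
\end{equation}

\textit{Step 3: The cycle is constant.} Let $n\in\Z/L\Z$ run through the cycle. Since $L$ is odd, Step 1 shows that $G_n^\pm=G^\pm$ does not depend on $n$. Call $(a,b)$ a \emph{cell} if $(a,b)=(-\infty,+\infty)$, or if $a<b$ are integers and $J_x^n\subset J_a^n\cap J_b^n$ for all $n$ and all $a<x<b$. By \eqref{update}, an integer $x$ in a cell satisfies
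\[
p_n(x)\geq\max\{a,G^-(x)\},\qquad s_n(x)\leq\min\{b,G^+(x)\}.
\]
Fix a cell containing an integer, and define
\begin{align*}
Z_n^+&=\{x\in(a,b):\beta^n_z<\beta^n_x\text{ for all }z\in(a,x)\},\\
Z_n^-&=\{x\in(a,b):\alpha^n_z>\alpha^n_x\text{ for all }z\in(x,b)\}.
\end{align*}
If $x\in Z_n^+$, then \eqref{update} gives $p_{n+1}(x)=\max\{a,G^-(x)\}$. This is at most $p_{n+1}(z)$ for every $z\in(x,b)$, so $x\in Z^-_{n+1}$. Symmetrically, $x\in Z_n^-$ gives $s_{n+1}(x)=\min\{b,G^+(x)\}$ and $x\in Z^+_{n+1}$. Since $L$ is odd, the chain $Z_0^+\subset Z_1^-\subset Z_2^+\subset\cdots$ visits all the sets $Z_n^\pm$ and returns to its start. So they all equal one set $Z$, on which $s_n$ and $p_n$ do not depend on $n$.

For a finite cell, $Z$ contains $a+1$ and $b-1$. For the infinite cell, $Z$ is nonempty and $R$-periodic, because $\beta^n_{x+R}=\beta^n_x+2\pi$. In both cases, every other integer $x$ of the cell lies between two consecutive elements $a_1<b_1$ of $Z$. The definition of $Z_n^\pm$ then gives
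\[
\beta^n_x\leq\beta^n_{a_1}<\beta^n_{b_1},\qquad\alpha^n_x\geq\alpha^n_{b_1}>\alpha^n_{a_1}.
\]
So $(a_1,b_1)$ is a shorter cell. By induction on length, $s_n$ and $p_n$ do not depend on $n$ in any finite cell, and hence on all of $\Z$. They determine $\Re_{n+1}$, so $L=1$.\hfill$\square$

\subsection{Conclusion.}\label{ss-end}

\noindent\textbf{Proof of Theorem~\ref{convex}.} A single point has cycle length $1$, and a single segment has cycle length $2$. Propositions~\ref{exact}, \ref{planeclock} and \ref{noodd} now give (i).

For $N\geq3$, the odd lengths $\geq3$ come from Propositions~\ref{exact} and \ref{spaceclock}. For the even ones, embed a planar example $\Re_0$ in $\R^N$. The directions orthogonal to the plane add the polytope $C=[E]$ to each $\Re_n$ with $n\geq1$. This does not affect the next conversion, since a $d$-active vertex of $C$ is $d$-active in any member that contains it. So the new sequence is $\Re_n\cup\{C\}$, and each term determines the planar family $\Re_{n+1}$. The cycle length is unchanged, which proves (ii).

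By Propositions~\ref{planeclock} and \ref{spaceclock}, there is an $8m$-clock in $\R^N$ for every $N\geq2$. Put it in standard position. The convex hulls of the sets \eqref{pattern} form a family satisfying (H1), by (a). Proposition~\ref{stable} gives (iii).\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem~\ref{main}.} Take an $8m$-clock in standard position, and let $\ell_0=\mathrm{card}(\mathcal X)$. By (a), the set $T\cup\Delta$ lies in the interior of
\[
P=\{y:y_N\leq2-\tfrac12\|\bar y\|^2\}.
\]
Choose $\delta\in(0,1)$ as in Proposition~\ref{stable}, so small that the closed $\delta$-balls around the points of $T\cup\Delta$ are disjoint and lie in $(\inte P)\setminus Q$. The set $Z=P\setminus Q$ is bounded.

Put $\eta=k^{-1/(N+1)}$ and consider the affine map
\[
\Theta(y)=\big(\eta\bar y,\ 1+\eta^2(y_N-2)\big),
\]
whose determinant is $1/k$. The set
\[
\Theta^{-1}(\B)=\{y:\|\bar y\|^2+2(y_N-2)+\eta^2(y_N-2)^2\leq0\}
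\]
lies in $P$, and for large $k$ it contains all the above $\delta$-balls. The set $\Theta(Z)$ lies within distance $O(\eta)$ of $e_N$. Composing $\Theta$ with rotations, we thus obtain maps $\Theta_1,\dots,\Theta_M$ such that the sets $\Theta_j(Z)$ are pairwise disjoint and
\[
M\geq c_1\eta^{-(N-1)}=c_1k^{\frac{N-1}{N+1}},
\]
where $c_1\in(0,1)$ depends only on $N$.

For $\ell\geq\ell_0$, assign to each $i\leq\ell$ a set $T_i\in\mathcal X$, using every member of $\mathcal X$. Call $j\leq M$ \emph{good} if, for each $i$, the image under $\Theta_j^{-1}$ of the $i$th sample has exactly one point of each type in $T_i$ and no other point in $Z$. All its remaining points then lie in $Q$. The converter commutes with invertible affine maps. So if some $j$ is good, Proposition~\ref{stable} shows that $m$ divides $L(\Re(\ell,k))$.

Replace the samples for the moment by $\ell$ independent Poisson processes on $\B$, each of intensity $k/\mathrm{vol}(\B)$. After applying $\Theta_j^{-1}$, the intensity is $1/\mathrm{vol}(\B)$. Each process therefore meets its requirement with probability at least
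\[
c_2=\delta^{N\,\mathrm{card}(T\cup\Delta)}\exp\big(-\mathrm{vol}(Z)/\mathrm{vol}(\B)\big).
\]
So each $j$ is good with probability at least $c_2^\ell$. These $M$ events are independent, because the sets $\Theta_j(Z)$ are disjoint. Hence the probability that no $j$ is good is at most $\exp(-Mc_2^\ell)$.

The original model is obtained by conditioning each process to have exactly $k$ points. This event has probability $(k^ke^{-k}/k!)^\ell\geq(e\sqrt k)^{-\ell}$. In the original model, the probability that no $j$ is good is thus at most $(e\sqrt k)^\ell\exp(-Mc_2^\ell)$. The theorem follows with $c=c_1c_2$.\hfill$\square$

\end{document}
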